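# Sharp Dimension-Free Margin Bounds for Sliced Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the sliced mutual information (SMI) between features $X\in\mathbb R^d$ and a binary label $Y$ can be when the classes concentrate on two disjoint balls. Wongso, Ghosh and Motani gave a lower bound in terms of a margin parameter $\gamma\in(0,1)$, the mass $\epsilon$ that each class leaves outside its ball, and the dimension. Their bound decays exponentially in $d$. We show that this decay is unnecessary. For $\epsilon=0$, and also under symmetric label noise, we find the exact infimum of SMI over all distributions, radii and dimensions with a given $\gamma$. It is the mutual information of a binary-input Gaussian fading channel, and it strictly exceeds the earlier bound for every $d\ge3$. When the outlying mass is placed arbitrarily, we prove that the infimum is $\Theta(\gamma)(1-2\epsilon)^{\Theta(1/\sqrt\gamma)}$, uniformly in $\gamma$ and $\epsilon<1/2$.

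## 1 INTRODUCTION

Sliced mutual information (Goldfeld and Greenewald, 2021) measures dependence through random one-dimensional projections, and it has become a tool for examining the hidden layers of deep neural networks. A principal justification for this use is Theorem 1 of Wongso et al. (2023a), which bounds the SMI between features and labels from below in terms of the margin between the classes. In this paper, we ask for the best guarantee that the margin provides.

**On dimension.** The existing bound counts only those directions along which the two class balls have disjoint projections. Such directions are exponentially rare. For classes inside unit balls with a gap of 2, in a layer of width 1024, the bound is below $10^{-63}$ bits. We show that such features always have more than $1/2$ bit of SMI, at any width.

**On label noise and outliers.** The existing theorem lets a fraction $\epsilon$ of each class fall outside its ball, at the price of a factor that depends only on $\epsilon$. Without the dependence on dimension, two cases must be distinguished. Random label flips still cost only such a factor. Arbitrarily placed outliers can cost a factor that is exponentially small in $\epsilon/\sqrt\gamma$.

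**Related work.** The closest result is that of Wongso et al. (2023a), which extends the hard-margin, equal-radius bound of Wongso et al. (2022). Dentan et al. (2025) apply it to memorization in language models, and Wongso et al. (2023b, 2025) study a pointwise version of SMI. We know of no earlier improvement of the bound under its own hypotheses. Semenenko et al. (2025) show that SMI between continuous vectors can vanish as the dimension grows. Bandeira et al. (2014) study when random projections keep convex sets disjoint. For spherical Gaussian mixtures, Kushnir et al. (2017) show that a random line retains the separation with a probability that does not vanish with the dimension. This is the phenomenon behind our results, which concern the worst case over all distributions.

Our proofs borrow the variational bound of Barber and Agakov (2003), quadratic tests controlled by exponential moments (Juditsky and Nemirovski, 2016), and the spectral representation of the Jensen–Shannon divergence (Fuglede and Topsøe, 2004; Vedaldi and Zisserman, 2012). For outliers, we adapt analytic approximation of the sign function from halfspace learning, where a similar trade-off between margin and noise appears in the running time (Shalev-Shwartz et al., 2011; Birnbaum and Shalev-Shwartz, 2012). Our examples with outliers use moment matching, as in Cai and Low (2011).

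**Contributions.**

1. We find the optimal dimension-free lower bound on SMI as a function of $\gamma$, with or without symmetric label noise (Theorem 1).
2. For arbitrary outliers, we determine the optimal bound up to absolute constants in the prefactor and the exponent (Theorem 2).
3. We show that Theorem 1 is tight within a constant factor in every dimension $d\ge4$. We also give a finite-dimensional bound that is never weaker than the existing one (Propositions 1 and 2).

## 2 SMI UNDER SPHERICAL SEPARATION

**Overview.** This section fixes the setting and recalls the bound to be improved.

**Preliminaries.** Information is in bits, and $H(p)$ is the binary entropy function. The label $Y$ is uniform on $\{0,1\}$, and $\sigma=2Y-1$. The features take values in $\mathbb R^d$ with $d\ge2$. We write $G,Z$ for independent standard normal variables that are independent of the features and labels.

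### 2.1 Definitions

For $\Theta$ uniform on $\mathbb S^{d-1}$ and independent of $(X,Y)$, the SMI is
$$SI(X;Y)=I(\Theta^TX;Y\mid\Theta).$$
It is unchanged by translating, rotating or rescaling $X$.

**Definition 1. (Spherical soft-margin separation; Wongso et al., 2023a)** The pair $(X,Y)$ is $(R_1,R_2,m_g,\epsilon)$-*SSM-separated* if there are closed balls $S_1,S_2$ of radii $R_1,R_2$, with centers at distance $R_1+R_2+m_g$, such that
$$P(X\in S_1\mid Y=0)=P(X\in S_2\mid Y=1)=1-\epsilon .$$

Throughout, $R_1,R_2,m_g>0$ and $0\le\epsilon<1/2$. The last restriction is needed because $\epsilon\ge1/2$ allows $X$ and $Y$ to be independent. We set
$$\gamma=1-\Big(\frac{R_1+R_2}{R_1+R_2+m_g}\Big)^2,\qquad s=\sqrt{\frac{\gamma}{1-\gamma}}.$$
This $\gamma$ is the margin parameter of Wongso et al. (2023a).

**Definition 2. (Separation up to label noise)** The pair $(X,Y)$ is *separated up to label noise* $\epsilon$ if there is a uniform bit $Y^*$ such that $(X,Y^*)$ is $(R_1,R_2,m_g,0)$-SSM-separated and $Y$ is obtained by flipping $Y^*$ with probability $\epsilon$, independently of $(X,Y^*)$. We write $\sigma^*=2Y^*-1$.

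Definition 2 is a special case of Definition 1, and the two coincide when $\epsilon=0$.

### 2.2 The Existing Bound

Under Definition 1, Theorem 1 of Wongso et al. (2023a) states that
$$SI(X;Y)\ge(1-H(\epsilon))\,B_\gamma\Big(\frac{d-1}2,\frac12\Big),\tag{1}$$
where $B_\gamma(a,b)$ is the regularized incomplete beta function. The beta factor decreases with $d$ and equals $1-\sqrt{1-\gamma}$ at $d=3$. Rescaling its defining integral shows that it is at most $\gamma^{(d-1)/2}$.

## 3 CONNECTION TO MARGIN, OUTLIERS AND ID

**Overview.** We first give the exact bound under Definition 2. We then treat Definition 1 in full, and finally consider intrinsic dimensionality (ID). The proofs are in Appendix A.

### 3.1 SMI and Margin

With $Y^*$ and $Y$ related as in Definition 2, define
$$\Psi_\epsilon(\gamma)=I(\sigma^*sG+Z;\,Y\mid G).$$
This is the information carried by a binary signal with a known Gaussian gain. Put $\beta=\ln\frac{1-\epsilon}{\epsilon}$ and
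$$k_\epsilon(\xi)=\frac{1-2\sqrt{\epsilon(1-\epsilon)}\cos(\beta\xi)}{(\ln2)(1+4\xi^2)\cosh(\pi\xi)}>0 .$$
Here and below, terms containing $\beta$ are omitted when $\epsilon=0$. Our main result follows (see Appendix A.2 for the proof).

**Theorem 1. (Optimal margin-based lower bound)** *Let $(X,Y)$ be separated up to label noise $\epsilon$, with any radii and in any dimension. Then*
$$SI(X;Y)\ \ge\ \Psi_\epsilon(\gamma)=\int_{\mathbb R}k_\epsilon(\xi)\left(1-\sqrt{\frac{1-\gamma}{1+4\gamma\xi^2}}\right)d\xi .\tag{2}$$
*For every $\gamma$ and $\epsilon$, there are such pairs with $R_1=R_2$ whose SMI converges to $\Psi_\epsilon(\gamma)$ as $d\to\infty$.*

**Corollary 1.1. (Elementary form)** *We have*
$$(1-H(\epsilon))\big(1-\sqrt{1-\gamma}\big)<\Psi_\epsilon(\gamma)\le\frac{(1-2\epsilon)^2\gamma}{\ln2}.\tag{3}$$
*In particular, under the hypotheses of Theorem 1,*
$$SI(X;Y)>(1-H(\epsilon))\,\frac{m_g}{m_g+R_1+R_2}.$$

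**Remark 1. (Comparison with the existing bound)** The left side of (3) is the bound (1) at $d=3$. Thus, under Definition 2, the guarantee previously known in three dimensions holds strictly in every dimension.

**Remark 2. (On the proof)** We predict the label from a quadratic function of the Gaussian projection and of one coordinate of the projection vector. The ball constraint controls the exponential loss of this score. The main step, Lemma 3, converts that control into a sharp bound on the logarithmic loss, one frequency $\xi$ at a time.

### 3.2 SMI and Outliers

Let $M(\gamma,\epsilon)$ be the infimum of $SI(X;Y)$ over all SSM-separated pairs with parameters $\gamma$ and $\epsilon$, in all dimensions. Theorem 1 gives $M(\gamma,0)=\Psi_0(\gamma)$. The next theorem covers every $\epsilon$ (see Appendices A.4 and A.5).

**Theorem 2. (Margin- and outlier-based bounds)** *For all $0<\gamma<1$ and $0\le\epsilon<1/2$,*
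$$\frac{\gamma}{13}\,(1-2\epsilon)^{13/\sqrt\gamma}\ \le\ M(\gamma,\epsilon)\ \le\ 180\,\gamma\,(1-2\epsilon)^{1/(25\sqrt\gamma)}.\tag{4}$$

**Remark 3. (Label noise and outliers)** The lower bound is positive, is independent of $d$, and uses only the hypotheses of (1). As $\gamma\to0$, the worst-case SMI remains of order $\gamma$ exactly when $\epsilon=O(\sqrt\gamma)$. For fixed $\epsilon>0$, it is $\exp(-\Theta(1/\sqrt\gamma))$. Under symmetric label noise, by contrast, (3) shows that the worst case is always of order $(1-2\epsilon)^2\gamma$.

### 3.3 SMI and Intrinsic Dimensionality

Corollary 2.1 of Wongso et al. (2023a) replaces $d$ in (1) by the dimension of a subspace containing the features and the two centers. The resulting guarantee decreases exponentially with ID. In the setting of Theorem 1, however, four dimensions already give the worst case up to a constant (see Appendix A.6).

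**Proposition 1.** *For all $\gamma$, $\epsilon$ and $d\ge4$, there is a pair in $\mathbb R^d$ that is separated up to label noise $\epsilon$, has margin parameter $\gamma$, and satisfies*
$$SI(X;Y)\le11(1-2\epsilon)^2\gamma\le31\,\Psi_\epsilon(\gamma).$$

In low dimensions, (1) can exceed the lower bound in (4). The following bound covers that range too (see Appendix A.7).

**Proposition 2.** *Let $W$ be uniform on $\mathbb S^{d-2}$, and put $p(v)=P\big(W_1\sqrt{1-v^2}\ge s|v|\big)$. Every SSM-separated pair in $\mathbb R^d$ satisfies*
$$SI(X;Y)\ge\mathbb E\Big[1-H\big(\min\{\tfrac12,\ \epsilon+(1-\epsilon)p(\Theta_1)\}\big)\Big].$$
*The right side is at least the bound (1), and is strictly larger for $d\ge3$.*

## 4 REFLECTIONS

**Summary of Contributions:** Spherical separation guarantees an amount of SMI that does not depend on dimension. We have found this amount exactly for hard margins and symmetric label noise. For arbitrary outliers, we have found it up to constants in the prefactor and the exponent.

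**SMI and Memorization:** If the SMI of a layer is below $\Psi_0(\gamma)$, its two classes cannot be enclosed in balls with margin parameter $\gamma$. This conclusion remains informative for wide layers. It requires care with soft margins: by Theorem 2, a small fraction of outliers can remove almost all of the SMI when the margin is small.

**Remaining Questions:** Theorem 1 is optimal among bounds that depend on $\gamma$ and $\epsilon$. We have not determined the exact minimum for a prescribed finite dimension or for prescribed unequal radii. The best constant in the exponent of (4) is also open.

# SUPPLEMENTARY MATERIAL

## A ON THE THEORY

### A.1 Common Tools

**Gaussian projections.** Place the centers on the first axis, with that of $S_2$ to the right. Write $x=(t,w)\in\mathbb R\times\mathbb R^{d-1}$ and $r=\|w\|$. Let $g=(G,g')$ be a standard Gaussian vector independent of the data, and let $V=g^TX$. The direction of $g$ is uniform and $g$ is independent of $Y$, so
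$$SI(X;Y)=I(g,V;Y)\ge I(G,V;Y).\tag{5}$$
Given $X=x$ and the labels, $(G,V)$ has the law of $(G,\,tG+rZ)$.

**Posterior means.** For any observation $O$, let $\eta=\mathbb E[\sigma\mid O]$. The expansion
$$1-H\Big(\frac{1+\eta}2\Big)=\sum_{j\ge1}\frac{\eta^{2j}}{2j(2j-1)\ln2}$$
has coefficients summing to 1. Hence
$$\frac{\mathbb E\eta^2}{2\ln2}\le I(O;Y)\le\mathbb E\eta^2.\tag{6}$$

**Hermite polynomials.** We write $h_j$ for the orthonormal Hermite polynomials of the standard normal density $\varphi$.

**Reference balls.** All our examples use the balls with centers $\pm(s+1/s)e_1$ and radius $\sqrt{1+s^{-2}}$. Their margin parameter is $s^2/(1+s^2)=\gamma$. If $\|w\|=1$, then $(t,w)\in S_2$ exactly when $s\le t\le s+2/s$. Also, $(s,w)\in S_2$ whenever $\|w\|\le1$. The ball $S_1$ is the reflection of $S_2$.

**Lemma 1.** *Let $\tau$ be a real random variable, and let $W$ be uniform on $\mathbb S^{d-2}$ and independent of $(\tau,Y)$. As $d\to\infty$,*
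$$SI((\tau,W);Y)\to I(\tau G+Z;Y\mid G).$$

*Proof.* Given $g$, the projection is $\tau G$ plus independent noise distributed as $\|g'\|W_1$. The density of $\sqrt{d-1}\,W_1$ is proportional to $(1-v^2/(d-1))_+^{(d-4)/2}$ and converges pointwise to $\varphi$. Also, $\|g'\|/\sqrt{d-1}\to1$ in probability. By Scheffé's lemma, the total variation distance $\Delta$ between the conditional noise law and $N(0,1)$ tends to zero in probability.

Couple the two noises so that they differ with probability $\Delta$. Conditioning on the indicator of this event shows that the two mutual informations with $Y$ differ by at most $H(\Delta)+\Delta$. Bounded convergence completes the proof. □

### A.2 Proof of Theorem 1

Call a random variable *admissible* if it has the law of $\lambda_1Z_1^2-\lambda_2Z_2^2$, where $Z_1,Z_2$ are independent standard normals and
$$\lambda_1,\lambda_2\ge0,\qquad(1+\lambda_1)(1-\lambda_2)\ge1+s^2.$$
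Equivalently, it is a quadratic form in two independent standard normals whose matrix has trace $T$ and determinant $-P\le0$, with $T-P\ge s^2$.

**Lemma 2. (A quadratic score)** *Normalize the centers to be $\pm e_1$. There is a quadratic form $Q$ such that $Q(G,tG+rZ)$ is admissible for every $x\in S_2$, and its negative is admissible for every $x\in S_1$.*

*Proof.* Write $R_1=\rho-\delta$ and $R_2=\rho+\delta$, so that $\rho^2=1-\gamma$ and $|\delta|<\rho<1$. Put $\kappa=\rho\delta$ and $N=\rho^2-\delta^2$. Define $a>0$ by
$$1/a=\rho^4-\kappa^2(1+N)=\rho^2N(1-\delta^2),$$
and let
$$Q(G,V)=a\big[\kappa V^2+2\rho^2GV+\kappa(1+N)G^2\big].$$
The matrix of $Q$ has determinant $-a$. Substituting $V=tG+rZ$ therefore gives
$$T=a\big[\kappa(t^2+r^2)+2\rho^2t+\kappa(1+N)\big],\qquad P=ar^2.$$
Expanding both sides and using $R_2^2=2\rho^2-N+2\kappa$ verifies the identity
$$\frac{1+T-P}{a}=(1-\kappa^2)N+(1-\kappa)\big(R_2^2-(t-1)^2-r^2\big)+(t-\gamma+\kappa)^2.$$
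For $x\in S_2$, the last two terms are nonnegative. Thus
$$1+T-P\ge\frac{1-\rho^2\delta^2}{\rho^2(1-\delta^2)}\ge\frac1{\rho^2}=1+s^2.$$
For $x\in S_1$, apply this calculation to $-x$ and $-\delta$, and use $Q_{-\delta}(G,-V)=-Q_\delta(G,V)$. □

**Lemma 3. (Comparison at each frequency)** *Let $L$ be admissible, let $u=\frac12+i\xi$ with $\xi\in\mathbb R$, and put*
$$q_*=1+4s^2|u|^2=\frac{1+4\gamma\xi^2}{1-\gamma}.$$
*Then*
$$\operatorname{Re}\big(2\bar u\,\mathbb Ee^{-uL}\big)\le q_*^{-1/2}.$$
*Equality holds for $L=2s^2G^2+2sGZ$.*

*Proof.* Let
$$q=(1+2u\lambda_1)(1-2u\lambda_2)=1+2uT-4u^2P.$$
Admissibility gives $\lambda_2<1$, so both factors have positive real part. Their imaginary parts have opposite signs or vanish. Hence $\psi=\arg q$ lies in $(-\pi/2,\pi/2)$, and $\mathbb Ee^{-uL}=q^{-1/2}$ with the principal branch.

Let $\alpha=\arg u$, so that $2|u|=1/\cos\alpha$. Since $\operatorname{Re}u=1/2$,
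$$\operatorname{Re}(q/u)=\operatorname{Re}(1/u)+2(T-P)\ge\operatorname{Re}(1/u)+2s^2=\operatorname{Re}(q_*/u).$$
This says that
$$|q|\cos(\alpha-\psi)\ge q_*\cos\alpha>0.\tag{7}$$
As $|\alpha-\psi|<\pi$, it follows that $|\alpha-\psi|<\pi/2$.

The quantity to be bounded is
$$\operatorname{Re}(2\bar uq^{-1/2})=\frac{\cos(\alpha+\psi/2)}{|q|^{1/2}\cos\alpha}.$$
We may assume that it is positive. Since $|\alpha+\psi/2|<3\pi/4$, this forces $|\alpha+\psi/2|<\pi/2$. The three angles $\alpha+\psi/2$, $\alpha+\psi/2$ and $\alpha-\psi$ have mean $\alpha$. Concavity of $\ln\cos$ on $(-\pi/2,\pi/2)$ gives
$$\cos^2(\alpha+\psi/2)\cos(\alpha-\psi)\le\cos^3\alpha.$$
Combining this with (7),
$$\frac{\cos^2(\alpha+\psi/2)}{|q|\cos^2\alpha}\le\frac{\cos\alpha}{|q|\cos(\alpha-\psi)}\le\frac1{q_*}.$$

For $L=2s^2G^2+2sGZ$, we have $T=2s^2$ and $P=s^2$. Then $q=1+4s^2u(1-u)=q_*$, which gives equality. □

*Proof of Theorem 1.* Write $Q=Q(G,V)$ for the score of Lemma 2. Assign to $Y=1$ the predicted probability $\pi_\epsilon(Q)$, where
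$$\pi_\epsilon(z)=\frac{1-\epsilon+\epsilon e^{-z}}{1+e^{-z}}=1-\pi_\epsilon(-z).$$
Averaged over the label flip, the logarithmic loss is $\ell_\epsilon(\sigma^*Q)$, where
$$\ell_\epsilon(z)=-(1-\epsilon)\log_2\pi_\epsilon(z)-\epsilon\log_2\pi_\epsilon(-z).$$
Conditional entropy is at most the expected logarithmic loss of any predictor. By (5),
$$SI(X;Y)\ge1-\mathbb E\,\ell_\epsilon(\sigma^*Q).\tag{8}$$

We next represent $\ell_\epsilon$ as an integral. We have $\ell_0(z)=\log_2(1+e^{-z})$ and
$$\ell_\epsilon(z)=H(\epsilon)+\ell_0(z)-(1-\epsilon)\ell_0(z+\beta)-\epsilon\,\ell_0(z-\beta).$$
Integration by parts and Euler's beta integral give
$$\int_{\mathbb R}\ln(1+e^{-z})e^{uz}\,dz=\frac{\pi}{u\sin\pi u},\qquad0<\operatorname{Re}u<1.$$
On the line $u=\frac12+i\xi$, we have $\sin\pi u=\cosh\pi\xi$ and $1/(2u)=2\bar u/(1+4\xi^2)$. On the same line,
$$1-(1-\epsilon)e^{-u\beta}-\epsilon e^{u\beta}=1-2\sqrt{\epsilon(1-\epsilon)}\cos\beta\xi.$$
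Fourier inversion therefore yields
$$\ell_\epsilon(z)=H(\epsilon)+\int_{\mathbb R}k_\epsilon(\xi)\operatorname{Re}\big(2\bar ue^{-uz}\big)\,d\xi.\tag{9}$$
Setting $z=0$ shows that $\int k_\epsilon=1-H(\epsilon)$.

Given $(X,Y^*)$, the variable $L=\sigma^*Q$ is admissible by Lemma 2. In particular, $\mathbb E|e^{-uL}|=\mathbb Ee^{-L/2}\le1$, so Fubini's theorem applies in (9). Since $k_\epsilon>0$, Lemma 3 and (8) give
$$SI(X;Y)\ge\int_{\mathbb R}k_\epsilon(\xi)\big(1-q_*^{-1/2}\big)\,d\xi.$$
This is the integral in (2).

To identify it with $\Psi_\epsilon(\gamma)$, consider the channel $V=\sigma^*sG+Z$. The log-likelihood ratio for $Y^*$ is $2sGV$, so $\pi_\epsilon(2sGV)$ is the true posterior probability of $Y=1$. Hence
$$\Psi_\epsilon(\gamma)=1-\mathbb E\,\ell_\epsilon(2s^2G^2+2sGZ).$$
By (9) and the equality case of Lemma 3, this equals the integral.

Finally, take $X=(\sigma^*s,W)$ with $W$ independent and uniform on $\mathbb S^{d-2}$. The pair $(X,Y)$ is separated up to label noise by the reference balls. Lemma 1 shows that its SMI tends to $\Psi_\epsilon(\gamma)$. □

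### A.3 Proof of Corollary 1.1

For $\xi\ne0$,
$$1-\sqrt{1-\gamma}<1-q_*^{-1/2}\le1-q_*^{-1}\le\gamma(1+4\xi^2).$$
Integrate against $k_\epsilon$. The lower bound follows from $\int k_\epsilon=1-H(\epsilon)$. For the upper bound, use
$$\int_{\mathbb R}\frac{\cos b\xi}{\cosh\pi\xi}\,d\xi=\frac1{\cosh(b/2)},\qquad\frac1{\cosh(\beta/2)}=2\sqrt{\epsilon(1-\epsilon)}.$$
These give $\int(1+4\xi^2)k_\epsilon(\xi)\,d\xi=(1-2\epsilon)^2/\ln2$. □

### A.4 Proof of Theorem 2: Lower Bound

**Step 1: An angular margin.** Let $\rho=\sqrt{1-\gamma}$. Translate the centers to $-(R_1/\rho)e_1$ and $(R_2/\rho)e_1$. With $c=R_2/\rho$, every $x\in S_2$ satisfies
$$2ct\ge\|x\|^2+\gamma c^2\ge2c\sqrt\gamma\,\|x\|.$$
The reflected statement holds on $S_1$, and neither ball contains the origin. Put $A=X_1/\|X\|$, with $A=0$ when $X=0$. Then
$$\sigma A\ge\sqrt\gamma\quad\text{whenever $X$ lies in the ball of its class.}\tag{10}$$

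**Step 2: SMI controls the odd moments of $A$.** Let $\zeta=\operatorname{sign}V$, with $\operatorname{sign}0=1$, and let $\eta=\mathbb E[\sigma\mid G,\zeta]$. Given $X\ne0$, the variables $G$ and $V/\|X\|$ are jointly normal with unit variances and correlation $A$. Mehler's formula gives, for odd $j$,
$$\mathbb E[\zeta h_j(G)\mid X,Y]=c_jA^j,\qquad c_j=\mathbb E[\operatorname{sign}(G)h_j(G)].$$
This also holds at $X=0$. Sheppard's formula $\sum_jc_j^2y^j=\frac2\pi\arcsin y$ shows that, for $j=2m+1$,
$$c_j^2=\frac{2}{\pi j}\binom{2m}m4^{-m}\ge\frac2{\pi j^2}.$$
The variables $\zeta h_j(G)$ are orthonormal, and $\mathbb E[\eta\zeta h_j(G)]=c_j\mathbb E[\sigma A^j]$ for odd $j$. By (5), (6) and Bessel's inequality,
$$SI(X;Y)\ge\frac1{\pi\ln2}\sum_{j\text{ odd}}\frac{(\mathbb E[\sigma A^j])^2}{j^2}.$$
Let $f(z)=\sum_{j\text{ odd}}a_jz^{j-1}$ be a nonzero even entire function with real coefficients, and let $F(y)=\int_0^yf$. Parseval's identity gives $\sum a_j^2\le\max_{|z|=1}|f(z)|^2$. By Cauchy–Schwarz,
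$$SI(X;Y)\ge\frac{(\mathbb EF(\sigma A))^2}{\pi\ln2\,\max_{|z|=1}|f(z)|^2}.\tag{11}$$

**Step 3: The test function.** Put $\Lambda=-\ln(1-2\epsilon)\ge2\epsilon$ and $\omega=9\Lambda/(4\sqrt\gamma)$. Take
$$f(z)=\left(\frac{\sin\big(\omega\sqrt{z^2-\gamma}\big)}{\omega\sqrt{z^2-\gamma}}\right)^2,$$
with $f=1$ when $\epsilon=0$. Up to scaling, this is the squared Fourier transform of the Kaiser window from signal processing. It is even, entire and nonnegative on $\mathbb R$. Since $|\sin v/v|\le e^{|v|}$ and $9\sqrt2<13$,
$$\max_{|z|=1}|f(z)|^2\le e^{4\sqrt2\,\omega}\le e^{13\Lambda/\sqrt\gamma}.\tag{12}$$

The function $F$ is odd and increasing, so (10) gives
$$\mathbb EF(\sigma A)\ge(1-\epsilon)F(\sqrt\gamma)-\epsilon F(1)=e^{-\Lambda}F(\sqrt\gamma)-\epsilon\int_{\sqrt\gamma}^1f(y)\,dy.$$
For $\epsilon>0$, substitute $v=\sqrt{y^2-\gamma}$ in the last integral. Since $dy/dv\le1$,
$$\epsilon\int_{\sqrt\gamma}^1f(y)\,dy\le\epsilon\int_0^\infty\frac{\sin^2\omega v}{(\omega v)^2}\,dv=\frac{\pi\epsilon}{2\omega}\le\frac\pi9\sqrt\gamma.$$

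For the first term, let $S(v)=\sinh(v)/v$. Its square is convex, and comparing power series gives $S(v)\ge\cosh(v/\sqrt3)$. Jensen's inequality and $9\pi/16>\sqrt3$ imply
$$\frac{F(\sqrt\gamma)}{\sqrt\gamma}=\int_0^1S\Big(\frac{9\Lambda}4\sqrt{1-v^2}\Big)^2dv\ge S\Big(\frac{9\pi\Lambda}{16}\Big)^2\ge\cosh^2\Lambda.$$
The minimum of $e^{-\Lambda}\cosh^2\Lambda$ is $4\sqrt3/9$, attained at $e^{2\Lambda}=3$. Thus
$$\mathbb EF(\sigma A)\ge\frac{4\sqrt3-\pi}9\sqrt\gamma>0.42\sqrt\gamma.$$
Since $0.42^2/(\pi\ln2)>1/13$, (11) and (12) prove the lower bound in (4). □

### A.5 Proof of Theorem 2: Upper Bound

Keep $\Lambda=-\ln(1-2\epsilon)$. We use the outliers to cancel the low-order odd moments.

**Lemma 4.** *Suppose that $s<1/2$, that $n\ge1$ is an integer, and that $n\operatorname{artanh}(2s)\le\Lambda/2$. There is a random variable $U\in[-\frac12,\frac12]$ with $P(U\ge s)=1-\epsilon$ and $\mathbb EU^j=0$ for all odd $j\le n$.*

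*Proof.* Consider the probability measures on $[-\frac12,\frac12]$ that give $[s,\frac12]$ mass at least $1-\epsilon$. Their vectors of odd moments up to order $n$ form a compact convex set. Suppose that this set omits zero. By separation, some odd polynomial $b$ of degree at most $n$ has positive integral against every such measure.

Normalize $b$ so that its maximum on $[-\frac12,\frac12]$ is 1. Its minimum there is then $-1$. Put mass $\epsilon$ at a minimizer and mass $1-\epsilon$ at any $t\in[s,\frac12]$. This shows that
$$b(t)>\frac\epsilon{1-\epsilon}=\tanh(\Lambda/2)\qquad\text{on }[s,\tfrac12].$$
Write $1-b(t)^2=J(t^2)$. Then $\deg J\le n$, $J(0)=1$, and $J\ge0$ on $[s^2,\frac14]$. Its maximum $m$ on that interval satisfies $0<m<\cosh^{-2}(\Lambda/2)$.

Chebyshev's extremal inequality states that a polynomial of degree at most $n$, bounded by 1 in modulus on $[-1,1]$, has modulus at most $\cosh(n\operatorname{arcosh}|v|)$ at real $|v|>1$. Apply it to $2J/m-1$, after mapping $[s^2,\frac14]$ onto $[-1,1]$. Evaluating at the image of zero gives
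$$\frac2m-1\le\cosh\Big(n\operatorname{arcosh}\frac{1+4s^2}{1-4s^2}\Big)=\cosh\big(2n\operatorname{artanh}(2s)\big)\le\cosh\Lambda.$$
Hence $m\ge\cosh^{-2}(\Lambda/2)$, a contradiction.

Some measure in the family therefore has the required moments. Mixing it with a point mass at zero makes the mass of $[s,\frac12]$ exactly $1-\epsilon$. □

*Proof of the upper bound.* Let $\lambda=\Lambda/\sqrt\gamma$. We must show that $M(\gamma,\epsilon)\le180\gamma e^{-\lambda/25}$. Theorem 1 and (3) give
$$M(\gamma,\epsilon)\le\Psi_\epsilon(\gamma)\le\gamma e^{-2\Lambda}/\ln2.$$
This suffices if $\gamma>1/17$ or $\lambda<5$.

Assume now that $\gamma\le1/17$ and $\lambda\ge5$. Then $s\le1/4$ and $s\le\sqrt{17\gamma}/4$. Convexity gives $\operatorname{artanh}(2s)\le2s\ln3\le\frac52\sqrt\gamma$. Lemma 4 therefore applies with $n=\lfloor\lambda/5\rfloor$.

Take $Y$, $U$ and $W$ independent, with $W$ uniform on $\mathbb S^{d-2}$, and set $X=(\sigma U,W)$. This pair is SSM-separated by the reference balls, with outlying mass exactly $\epsilon$. By Lemma 1,
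$$M(\gamma,\epsilon)\le I(\sigma UG+Z;Y\mid G).$$

Let $m_j=\mathbb EU^j$. Since $m_1=0$ and $P(U<0)\le\epsilon$, the positive and negative parts satisfy $\mathbb EU_+=\mathbb EU_-\le\epsilon/2$. Both $\mathbb EU_+^j$ and $\mathbb EU_-^j$ then lie in $[0,\epsilon2^{-j}]$. Thus $|m_j|\le\epsilon2^{-j}$ for odd $j$.

Given $G$, the two output densities are
$$p_\pm(v)=\varphi(v)\,\mathbb E_Ue^{\pm UGv-U^2G^2/2}=\varphi(v)\sum_{j\ge0}\frac{(\pm G)^jm_j}{\sqrt{j!}}h_j(v).$$
Their average $\bar p$ is at least $\varphi\,e^{-G^2/8}$, because $\cosh\ge1$ and $|U|\le1/2$. By (6) and orthonormality,
$$M(\gamma,\epsilon)\le\mathbb E\int\frac{(p_+-p_-)^2}{4\bar p}\le\sum_{j>n,\ j\text{ odd}}\frac{m_j^2}{j!}\,\mathbb E\big[G^{2j}e^{G^2/8}\big].$$
The last expectation is $(2j-1)!!\,(4/3)^{j+1/2}$, and $(2j-1)!!\le2^jj!$. Therefore
$$M(\gamma,\epsilon)\le\frac{2\epsilon^2}{\sqrt3}\sum_{j>n,\ j\text{ odd}}\Big(\frac23\Big)^j\le2.1\,\epsilon^2\Big(\frac23\Big)^{n+1}\le0.525\,\gamma\lambda^2e^{-2\lambda/25}.$$
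The final step uses $\epsilon^2\le\gamma\lambda^2/4$, $n+1>\lambda/5$ and $\ln(3/2)>2/5$. Since $\lambda^2e^{-\lambda/25}\le(50/e)^2<339$, the result follows. □

### A.6 Proof of Proposition 1

Let $W'$ consist of the first three coordinates of an independent uniform point on $\mathbb S^6$. Take
$$X=(\sigma^*s,W',0,\dots,0).$$
Since $\|W'\|\le1$, the reference balls separate $(X,Y^*)$.

Every unit projection of $W'$ has density $f(v)=\frac{15}{16}(1-v^2)_+^2$, and $\int((\sqrt f)')^2=5/2$. Given $g$, divide $V$ by $\|(g_2,g_3,g_4)\|$. The two densities conditional on $Y^*$ become
$$f_\pm=f(\cdot\mp b),\qquad b=\frac{sG}{\|(g_2,g_3,g_4)\|}.$$
For $\eta^*=\mathbb E[\sigma^*\mid g,V]$, it follows that
$$\mathbb E[(\eta^*)^2\mid g]=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le(2b)^2\cdot\frac52.$$
Since $\mathbb E[1/\chi_3^2]=1$, we have $\mathbb Eb^2=s^2$. Also, $\mathbb E[\sigma\mid g,V]=(1-2\epsilon)\eta^*$. By (6),
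$$SI(X;Y)\le(1-2\epsilon)^2\min\{1,10s^2\}\le11(1-2\epsilon)^2\gamma.$$
Finally, (3) and (6) give $\Psi_\epsilon(\gamma)\ge(1-2\epsilon)^2\gamma/(4\ln2)$, and $44\ln2<31$. □

### A.7 Proof of Proposition 2

Use the origin chosen in Appendix A.4. By (10), a point in the ball of its class satisfies $\sigma t>0$ and $\sigma t\ge sr$. Predict $\sigma$ by $\hat\sigma=\operatorname{sign}(\Theta_1\Theta^TX)$.

Given such a point and $\Theta_1=v\ne0$, the error probability is at most
$$P\big(|v|\sigma t+r\sqrt{1-v^2}\,W_1\le0\big)\le p(v).$$
The total error probability given $\Theta_1=v$ is therefore at most $\epsilon+(1-\epsilon)p(v)$. Since $SI(X;Y)\ge I(\hat\sigma;Y\mid\Theta_1)$, Fano's inequality gives the stated bound.

We have $p(v)=0$ whenever $1-v^2<\gamma$. The variable $1-\Theta_1^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law, so this event alone contributes exactly the right side of (1). For $d\ge3$, the function $p$ is continuous on $(-1,1)$. The integrand is then also positive on a set of positive probability outside this event, which gives strictness. □
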